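# On improved predictive density estimation under convex constraints, with general covariance matrices and non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim\mathcal N_p(\mu,\Sigma_x)$ and $Y\sim\mathcal N_p(\mu,\Sigma_y)$ be independent, with known positive definite covariance matrices, and let $\mu$ lie in a convex set $C\neq\mathbb R^p$ with non-empty interior. For proportional covariance matrices, Fourdrinier, Marchand, Righi and Strawderman showed that the uniform prior on $C$ improves on the best invariant predictive density $\hat p_U$ under Kullback-Leibler loss. We obtain dominance for all covariance matrices by convolving this prior with an explicit normal law, which may be taken degenerate in the proportional case. Our range of smoothing matrices is exact if dominance is required for any number of independent copies of the model. Without smoothing, dominance for all $C$ holds only in the proportional case.

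We also bound the size of the improvement. If the minimax risk on $C$ is below the risk of $\hat p_U$ by a fraction $\varepsilon>0$, suitable smoothing lowers the risk throughout $C$ by a fraction at least $c\,\varepsilon/\log^3(2/\varepsilon)$. Here $c$ depends only on the extreme eigenvalues of $\Sigma_x^{-1}\Sigma_y$. Finally, related priors improve strictly on $\hat p_U$ throughout $C$ in every location model with independent past and future samples, Lebesgue densities, finite variance and finite invariant risk.

**AMS subject classifications:** Primary 62C15, 62C20, 62F30.

**Keywords and phrases:** Predictive density, Kullback-Leibler loss, convex sets, dominance, smoothed uniform priors, minimax risk, location families.

**Contents**

1. Introduction
2. Context and preliminary results
3. Dominance for general covariance matrices
4. Comparison with the minimax risk
5. Non-normal location models
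6. Conclusion

Appendix A, References

## 1. Introduction

We study how a convex constraint on a location parameter can be used to estimate the density of a future observation. Except in Section 5, $X\sim\mathcal N_p(\mu,\Sigma_x)$ and $Y\sim\mathcal N_p(\mu,\Sigma_y)$ are independent, $\Sigma_x$ and $\Sigma_y$ are known and positive definite, and $\mu$ belongs to a convex set $C$ with non-empty interior. We write $\phi_S$ for the $\mathcal N_p(0,S)$ density and $\preceq$ for the positive semidefinite order. A predictive density $\hat p(y|x)$ has Kullback-Leibler risk

$$\mathcal R_{\rm KL}(\mu,\hat p)=E_\mu\log\frac{\phi_{\Sigma_y}(Y-\mu)}{\hat p(Y|X)}.$$

The Bayes rule $\hat p_\pi$ for a prior $\pi$ is the conditional density of $Y$ given $X$ (Aitchison [1]). The flat prior gives the best invariant rule $\hat p_U(y|x)=\phi_{\Sigma_x+\Sigma_y}(y-x)$, whose risk is the constant $R_U=\frac12\log\det(I+\Sigma_y^{-1}\Sigma_x)$. We call

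$$\Delta_\pi(\mu)=R_U-\mathcal R_{\rm KL}(\mu,\hat p_\pi)$$

the *gain* of $\pi$. Put

$$\Sigma_w=(\Sigma_x^{-1}+\Sigma_y^{-1})^{-1},\qquad W=\Sigma_w(\Sigma_x^{-1}X+\Sigma_y^{-1}Y),\qquad \Gamma=\Sigma_x-\Sigma_w\succ0,$$

and $m_\pi(\cdot\,;S)=\pi*\phi_S$. Then $W\sim\mathcal N_p(\mu,\Sigma_w)$ and $R_U=\frac12\log(\det\Sigma_x/\det\Sigma_w)$. Our starting point is a representation of George, Liang and Xu [9], in the form given by Kobayashi and Komaki [12].

**Lemma 1.1.** ([12]) *If the marginals are finite, then $\hat p_\pi(Y|X)=\hat p_U(Y|X)\,m_\pi(W;\Sigma_w)/m_\pi(X;\Sigma_x)$. Hence, when both expectations are finite,*

$$\Delta_\pi(\mu)=E_\mu\log m_\pi(W;\Sigma_w)-E_\mu\log m_\pi(X;\Sigma_x).\tag{1.1}$$

Hartigan [11] proved that the uniform prior $\pi_C=\mathbb 1_C$ improves on $X$ under squared error when $\Sigma_x=v_xI$. Fourdrinier, Marchand, Righi and Strawderman ([8], Theorem 3.1) proved that $\hat p_{\pi_C}$ dominates $\hat p_U$ when also $\Sigma_y=v_yI$. By a linear change of variables, their theorem covers proportional covariance matrices.

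Later work treated other models with particular constraints. Kubokawa, Marchand, Strawderman and Turcotte [14] obtained dominance for univariate location and scale families with a one-sided restriction. Marchand and Sadeghkhani [17] considered constraints on the difference of two normal means, with Bayesian Kullback-Leibler improvements for $p=1$. Bhagwat and Marchand [3] transferred the theorem of [8] to mean mixtures of normals with a cylindrical constraint.

We go beyond the theorem of [8] in three respects: the covariance matrices are arbitrary, the gain is compared with the largest one attainable, and normality is dropped. In the normal model we use the priors

$$\pi_{C,\Lambda}(\theta)=P(\theta+\zeta\in C),\qquad \zeta\sim\mathcal N_p(0,\Lambda),\quad\Lambda\succeq0,\tag{1.2}$$

so that $\pi_{C,0}=\pi_C$. Priors of this kind express an uncertain constraint, an idea of O'Hagan and Leonard [19]. Marchand and Nicoleris [16] proved that (1.2) improves on $X$ under squared error for $C=[0,\infty)$, and proposed the study of multivariate and non-normal models. For unconstrained prediction, priors adapted to $\Gamma$ appear in [12]; see also George and Xu [10]. Our choice of $\Lambda$ resembles Berger's [2] choice of prior covariance for general quadratic loss.

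In Section 2, we write the gain of (1.2) as the sum of three terms. In Section 3, we give a condition on $\Lambda$, free of $C$, that makes all three non-negative. This yields a dominance theorem containing that of [8]. We show that the condition is necessary for a statement valid for all numbers of copies of the model, and we compute the exact worst-case risk of the unsmoothed prior.

In Section 4, we show that suitable smoothing attains the best uniform gain on $C$, up to a logarithmic factor and a constant depending on the extreme eigenvalues of $\Sigma_x^{-1}\Sigma_y$. The uniform prior has no such property, even in the model of [8].

Section 5 treats location models with densities, finite variance and finite invariant risk. Section 6 concludes, and the Appendix proves an analytic lemma.

## 2. Context and preliminary results

Let $\tau_-$ and $\tau_+$ be the smallest and largest eigenvalues of $\Sigma_x^{-1}\Sigma_y$, and set

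$$\Lambda_\tau=\tau\Gamma-\Sigma_w.$$

The problem is unchanged by non-singular linear changes of coordinates. If $\Sigma_x=I$ and $\Sigma_y=\operatorname{diag}(y_i)$, then $\Sigma_w=\operatorname{diag}(y_i/(1+y_i))$ and $\Gamma=\operatorname{diag}(1/(1+y_i))$. Thus $\Gamma^{-1}\Sigma_w$ has the same eigenvalues as $\Sigma_x^{-1}\Sigma_y$, and $\Lambda_\tau\succeq0$ exactly when $\tau\ge\tau_+$. Moreover $\Lambda_{\tau_+}=0$ exactly when $\Sigma_x$ and $\Sigma_y$ are proportional.

For $S\succ0$, define

$$M(z;S)=\int_C\phi_S(z-\theta)\,d\theta,\qquad g=\nabla_z\log M,\qquad H=-\nabla_z^2\log M,$$

and let $P_{z,S}$ be the law $\mathcal N_p(z,S)$ conditioned on $C$. The marginal of (1.2) at covariance $\Sigma$ is $M(\cdot\,;\Sigma+\Lambda)$. Part (b) of the next lemma is a form of the boundary term in Hartigan's argument [11].

**Lemma 2.1.**

(a) *$P_{z,S}$ has mean $z+Sg$ and covariance $S-SHS$, and $0\preceq H\preceq S^{-1}$.*

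(b) *For $\mu\in C$, the function*

$$B(z)=\operatorname{tr}(SH)-g'Sg-(z-\mu)'g$$

*vanishes identically if $\bar C$ is a cone with vertex $\mu$, and is everywhere positive otherwise.*

*Proof.* The moment formulas follow by differentiating $M$, and they give $H\preceq S^{-1}$. A convolution of log-concave functions is log-concave (Prékopa [20]), so $H\succeq0$.

By (a), $B(z)=p-E[(\theta-\mu)'S^{-1}(\theta-z)]$ with $\theta\sim P_{z,S}$. For a unit vector $u$, let $\varrho(u)=\sup\{r\ge0:\mu+ru\in C\}$. Polar coordinates about $\mu$ give

$$MB=\int\!\!\int_0^{\varrho(u)}\frac{\partial}{\partial r}\big[r^p\phi_S(z-\mu-ru)\big]dr\,du=\int_{\{\varrho<\infty\}}\varrho(u)^p\,\phi_S(z-\mu-\varrho(u)u)\,du.$$

This is non-negative, and it is zero exactly when $\varrho\in\{0,\infty\}$ almost everywhere. That condition says that $C$ agrees, up to a null set, with the cone it generates from $\mu$. Convex sets with non-empty interior agree up to a null set exactly when they have the same closure, and (b) follows. $\square$

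We now interpolate between $\Sigma_w$ and $\Sigma_x$, as in [5], [9] and [12].

**Theorem 2.1.** *Let $\Lambda\succeq0$, $\tau>0$ and $\mu\in C$. Put $\Sigma_s=\Sigma_w+s\Gamma$. Then*

$$\Delta_{\pi_{C,\Lambda}}(\mu)=\frac12\int_0^1E\Big[B+\operatorname{tr}\{(2\Lambda_\tau-\Lambda)H\}+g'(\Lambda-\Lambda_\tau)g\Big]\frac{ds}{\tau+s},\tag{2.1}$$

*where $B$, $g$ and $H$ are computed with $S=\Sigma_s+\Lambda$ and evaluated at $Z_s\sim\mathcal N_p(\mu,\Sigma_s)$.*

*Proof.* Let $F(s)=E\log M(Z_s;\Sigma_s+\Lambda)$. By (1.1), the gain is $F(0)-F(1)$. By Lemma 2.1, $H$ is bounded, so $g$ grows at most linearly and $\log M$ at most quadratically, uniformly in $s$. This justifies the differentiations and integrations by parts below.

Both $M(\cdot\,;\Sigma_s+\Lambda)$ and the density of $Z_s$ solve $\partial_su=\frac12\operatorname{tr}(\Gamma\nabla^2u)$. Therefore

$$-2F'(s)=E[2\operatorname{tr}(\Gamma H)-g'\Gamma g].\tag{2.2}$$

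Since $(\tau+s)\Gamma=\Sigma_s+\Lambda_\tau=S-(\Lambda-\Lambda_\tau)$, we obtain

$$-2(\tau+s)F'(s)=E\big[2\operatorname{tr}\{(\Sigma_s+\Lambda_\tau)H\}-g'Sg+g'(\Lambda-\Lambda_\tau)g\big].$$

Stein's identity gives $E[(Z_s-\mu)'g]=-E\operatorname{tr}(\Sigma_sH)$. By the definition of $B$,

$$E[g'Sg]=E\operatorname{tr}\{(2\Sigma_s+\Lambda)H\}-EB.$$

Substituting and integrating over $s$ proves (2.1). $\square$

## 3. Dominance for general covariance matrices

### 3.1. Improving on $\hat p_U$

**Theorem 3.1.** *Let $C\ne\mathbb R^p$ be convex with non-empty interior. Suppose that, for some $\tau\ge\tau_+$,*

$$\Lambda_\tau\preceq\Lambda\preceq2\Lambda_\tau.\tag{3.1}$$

*Then the Bayes predictive density for $\pi_{C,\Lambda}$ dominates $\hat p_U$ on $C$. The risks are equal at $\mu\in C$ if and only if $\bar C$ is a cone with vertex $\mu$ and is invariant under translations by the range of $\Lambda_\tau$. In particular, for $\tau>\tau_+$ the improvement is strict at every point of $C$.*

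*Proof.* By Lemma 2.1 and (3.1), the three terms in (2.1) are non-negative.

Suppose that the gain at $\mu$ is zero. Then, for some $s$, all three terms vanish for every $z$. The first shows that $\bar C$ is a cone with vertex $\mu$. The second gives $(2\Lambda_\tau-\Lambda)H=0$. The third gives $(\Lambda-\Lambda_\tau)g=0$ and, on differentiating, $(\Lambda-\Lambda_\tau)H=0$. Adding, we get $\Lambda_\tau H=0$.

Thus $\log M$ is affine along each line with direction in the range of $\Lambda_\tau$. As $M\le1$, it is constant along these lines. Gaussian convolution is injective on bounded functions, so $\bar C$ has the stated invariance.

Conversely, the range of $\Lambda_\tau$ contains the ranges of $2\Lambda_\tau-\Lambda$ and $\Lambda-\Lambda_\tau$. The two conditions on $\bar C$ therefore make all three terms vanish. Finally, an interior point of $C\neq\mathbb R^p$ is never a vertex, so the gain there is positive. $\square$

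For $\Lambda=\Lambda_\tau$, the improved density is

$$\hat p_U(y|x)\,\frac{P\{\mathcal N_p(w,\tau\Gamma)\in C\}}{P\{\mathcal N_p(x,(\tau+1)\Gamma)\in C\}},\qquad\tau\ge\tau_+,\tag{3.2}$$

where $w$ is the value of $W$. With $\Sigma_x=v_xI$, $\Sigma_y=v_yI$ and $\tau=v_y/v_x$, this is $\hat p_{\pi_C}$, and we recover Theorem 3.1 of [8]. By sufficiency, our result also covers normal linear regression with known variance and arbitrary past and future designs of full column rank.

**Remark 3.1.** Consider estimating $\mu$ from $X\sim\mathcal N_p(\mu,\Sigma)$ under the loss $(\delta-\mu)'Q(\delta-\mu)$, with $Q\succ0$. The Bayes estimator for (1.2) is $X+\Sigma g$, with $S=\Sigma+\Lambda$. By Stein's identity, its gain over $X$ is the right side of (2.2) with $\Gamma=\Sigma Q\Sigma$. The same calculation proves Theorem 3.1 for this problem, with $\Lambda_\tau=\tau\Sigma Q\Sigma-\Sigma\succeq0$.

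### 3.2. Sharpness of the range of smoothing matrices

By the *$k$-fold model* we mean the model in $\mathbb R^{kp}$ with covariance matrices $I_k\otimes\Sigma_x$ and $I_k\otimes\Sigma_y$. Condition (3.1) is the same for $I_k\otimes\Lambda$ in this model as for $\Lambda$ in the original one.

**Theorem 3.2.** *For $\Lambda\succeq0$, the following are equivalent.*

(a) *Condition (3.1) holds for some $\tau\ge\tau_+$.*

(b) *For every $k$ and every convex $C\subset\mathbb R^{kp}$ with non-empty interior, $\pi_{C,I_k\otimes\Lambda}$ has non-negative gain on $C$ in the $k$-fold model.*

*Proof.* Theorem 3.1 shows that (a) implies (b). Assume (b), and fix non-zero $a,b\in\mathbb R^p$ and $\kappa>0$. In the $(k+1)$-fold model, take $\mu=0$ and

$$C=\Big\{(\theta_0,\dots,\theta_k):a'\theta_0\ge\kappa\Big(\sum_{j=1}^k(b'\theta_j)^2\Big)^{1/2}\Big\}.$$

Let $\Sigma$ be $\Sigma_w$ or $\Sigma_x$. Put $\alpha=a'(\Sigma+\Lambda)a$, $\beta=b'(\Sigma+\Lambda)b$ and $\sigma=b'\Sigma b$. The marginal at $z=(z_0,\dots,z_k)$ is

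$$m(z)=E_G\,\bar\Phi\Big(\frac{\kappa\|u+\sqrt\beta\,G\|-a'z_0}{\sqrt\alpha}\Big),$$

where $u=(b'z_j)_{j=1}^k$, $G\sim\mathcal N_k(0,I)$, and $\bar\Phi$ is the standard normal tail function.

We have $\log\bar\Phi(t)=-t_+^2/2+O(1+t_+)$. Hence, for each $\eta\in(0,1)$, there is $c_\eta$ such that

$$|\log\bar\Phi(x-y)+x^2/2|\le\eta x^2/2+c_\eta(1+y^2),\qquad x\ge0,\ y\in\mathbb R.$$

Up to an additive error of at most $c_\eta\{1+(a'z_0)^2/\alpha\}$, $\log m(z)$ therefore lies between the values at $q=(1\pm\eta)\kappa^2/\alpha$ of

$$\log E_Ge^{-q\|u+\sqrt\beta G\|^2/2}=-\frac k2\log(1+q\beta)-\frac{q\|u\|^2}{2(1+q\beta)}.$$

Take expectations with $z\sim\mathcal N(0,I_{k+1}\otimes\Sigma)$, so that $E\|u\|^2=k\sigma$. Letting $k\to\infty$ and then $\eta\to0$ gives, with $q=\kappa^2/\alpha$,

$$\lim_{k\to\infty}\frac{E\log m(z)}k=-\frac12\Big[\log(1+q\beta)+\frac{q\sigma}{1+q\beta}\Big]=-\frac{\kappa^2(\beta+\sigma)}{2\alpha}+O(\kappa^4).$$

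Now use (1.1) and (b), and let $\kappa\to0$. We obtain

$$\frac{b'(2\Sigma_w+\Lambda)b}{a'(\Sigma_w+\Lambda)a}\le\frac{b'(2\Sigma_x+\Lambda)b}{a'(\Sigma_x+\Lambda)a}.$$

As $\Sigma_x=\Sigma_w+\Gamma$, this is equivalent to

$$\frac{b'(\Sigma_w+\Lambda/2)b}{b'\Gamma b}\le\frac{a'(\Sigma_w+\Lambda)a}{a'\Gamma a}.$$

Choose $\tau$ between the supremum of the left side and the infimum of the right side. Then $\Lambda/2\preceq\Lambda_\tau\preceq\Lambda$, which gives both $\tau\ge\tau_+$ and (3.1). $\square$

### 3.3. The uniform prior without smoothing

Kubokawa and Strawderman [15] found that linear combinations of restricted estimators can fail to be minimax. A related failure occurs in prediction, and its size can be found exactly.

**Theorem 3.3.** *With $C$ ranging over the convex subsets of $\mathbb R^p$ with non-empty interior,*

$$\sup_C\,\sup_{\mu\in C}\mathcal R_{\rm KL}(\mu,\hat p_{\pi_C})=\frac p2\log\Big(1+\frac1{\tau_-}\Big).\tag{3.3}$$

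*Hence $\hat p_{\pi_C}$ dominates $\hat p_U$ for all such $C\ne\mathbb R^p$ if and only if $\Sigma_x$ and $\Sigma_y$ are proportional.*

*Proof.* Take $\Sigma_x=I$ and $\Sigma_w$ diagonal, with first and smallest entry $w_1=\tau_-/(1+\tau_-)$.

Fix $C$ and $\mu\in C$. For $0\prec\Sigma_2\prec\Sigma_1$, let $r(\Sigma_1,\Sigma_2)\ge0$ be the risk of $\hat p_{\pi_C}$ in the problem with $(\Sigma_x,\Sigma_w)=(\Sigma_1,\Sigma_2)$. By (1.1), for $0<v<w_1$,

$$r(I,\Sigma_w)+r(\Sigma_w,vI)=r(I,vI)\le\frac p2\log\frac1v.$$

The inequality is the proportional case of Theorem 3.1. Letting $v\uparrow w_1$ gives the upper bound.

For the lower bound, take $\mu=0$ and

$$C_\kappa=\{\theta:0\le\theta_1\le\kappa^{-1/2},\ |\theta_j|\le\kappa\theta_1\text{ for }j\ge2\}.\tag{3.4}$$

Let $\Sigma=\operatorname{diag}(\sigma_j)$ and $c_j=(\sigma_1/\sigma_j)^{1/2}$. A change of variables gives

$$M(\Sigma^{1/2}z;\Sigma)=\kappa^{p-1}\sigma_1^{p/2}(\det\Sigma)^{-1/2}I_\kappa(z),$$

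where

$$I_\kappa(z)=\int_0^{(\kappa\sigma_1)^{-1/2}}\!\!\int_{[-t,t]^{p-1}}\phi_I\big((t,\kappa c_2u_2,\dots,\kappa c_pu_p)'-z\big)\,du\,dt.$$

As $\kappa\to0$, $I_\kappa(z)$ tends to $\int_0^\infty(2t)^{p-1}\phi_I(te_1-z)\,dt$, which does not depend on $\Sigma$. For small $\kappa$, and a constant $c$ free of $\kappa$,

$$e^{-c(1+\|z\|^2)}\le I_\kappa(z)\le c(1+\|z\|)^{p-1}.$$

The lower bound comes from $t\le1$, and the upper bound from bounding the integrand by $e^{-(t-z_1)^2/2}$. Dominated convergence in (1.1) now gives

$$\Delta_{\pi_{C_\kappa}}(0)\longrightarrow R_U-\frac p2\log\frac1{w_1},\tag{3.5}$$

which proves (3.3). The right side of (3.3) exceeds $R_U$ unless $\tau_-=\tau_+$. $\square$

## 4. Comparison with the minimax risk

Dominance alone says nothing about the size of the improvement. The natural benchmark is

$$\Delta^*=R_U-\inf_{\hat p}\sup_{\mu\in C}\mathcal R_{\rm KL}(\mu,\hat p),$$

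since no predictive density can guarantee a larger gain over $C$. Let $D(\tau)$ be the infimum over $\mu\in C$ of the gain of (3.2), so that $D(\tau)\le\Delta^*$. Set

$$t=1+\tau_+,\qquad K=t\log(1+1/\tau_-).$$

In the model of [8] with $v_y\ge v_x$, we have $K\le2\log2$.

**Theorem 4.1.** *Let $C$ be convex with non-empty interior, and suppose that $\varepsilon=\Delta^*/R_U>0$.*

(a) *We have $D(2t/\varepsilon)\ge\varepsilon\Delta^*/(8K)$.*

(b) *Let $J$ be the least positive integer with $2^J\ge2J^2/\varepsilon$, so that $J=O(\log(2/\varepsilon))$. Then*

$$\max_{1\le j\le J}D(2^jt)\ \ge\ \frac{\Delta^*}{8(K+J^3)}.$$

For the proof, choose coordinates with $\Gamma=I$, so that $\tau_-I\preceq\Sigma_w\preceq\tau_+I$. Define

$$N(z,T)=p-T^{-1}\operatorname{tr}\operatorname{Cov}(P_{z,TI}),\qquad n(\tau)=\inf\{N(z,T):z\in\mathbb R^p,\ \tau\le T\le\tau+1\}.$$

Thus $N$ measures the variance that a normal law loses when it is conditioned on $C$. The following lemma shows that $\Delta^*$ is small unless this loss is substantial at some scale.

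**Lemma 4.1.** *For every $J\ge1$ and all $\tau_1,\dots,\tau_J>0$,*

$$2\Delta^*\le n(\tau_1)\log\Big(1+\frac1{\tau_-}\Big)+J^2\Big[\sum_{j=1}^{J-1}\frac{n(\tau_{j+1})}{\tau_j}+\frac p{\tau_J}\Big].$$

*Proof.* We construct a prior on $C$ with large Bayes risk. Fix $z_j\in\mathbb R^p$ and $T_j\in[\tau_j,\tau_j+1]$, write $N_j=N(z_j,T_j)$, and let $G_j\sim\mathcal N_p(0,T_jI)$ be independent.

Caffarelli's contraction theorem ([6]; see also [7]) states that a probability law with a log-concave density relative to $\mathcal N_p(0,TI)$ is the image of that normal law under a 1-Lipschitz gradient of a convex function. Let $\Psi_j$ be such a map with $\Psi_j(G_j)\sim P_{z_j,T_jI}$. Write its Jacobian at $G_j$ as $I-A_j$. Almost surely, $A_j$ is symmetric and $0\preceq A_j\preceq I$.

The Gaussian Poincaré inequality gives $p-N_j\le E\operatorname{tr}(I-A_j)^2$. Since $x^2\le1-(1-x)^2$ on $[0,1]$, the Frobenius norm satisfies

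$$E\|A_j\|_F^2\le N_j.\tag{4.1}$$

Let $\nu$ be the law of $\theta=J^{-1}\sum_j\Psi_j(G_j)$. By convexity, $\nu(C)=1$. Let $\xi_s=\theta+\zeta_s$, where $\zeta_s\sim\mathcal N_p(0,\Sigma_s)$ is independent of the $G_j$, and let $m_s$ be the density of $\xi_s$. By (1.1), $\int\Delta_\nu\,d\nu$ is the entropy of $\xi_1$ minus that of $\xi_0$. The minimax risk is at least the Bayes risk, so de Bruijn's identity [21] yields

$$\Delta^*\le\int\Delta_\nu\,d\nu=\frac12\int_0^1E\|\nabla\log m_s(\xi_s)\|^2ds.\tag{4.2}$$

To bound the integrand, put $Q_J=I$ and $Q_{j-1}=A_jQ_j$. The matrix $Q_j$ depends only on $G_{j+1},\dots,G_J$. For smooth compactly supported $\psi$, integration by parts in $G_j$ and in $\zeta_s$ gives

$$\frac J{T_j}E[\psi(\xi_s)Q_j'G_j]=E[(Q_j-Q_{j-1})'\nabla\psi(\xi_s)],$$

$$E[\psi(\xi_s)Q_0'\Sigma_s^{-1}\zeta_s]=E[Q_0'\nabla\psi(\xi_s)].$$

The right sides add up to $E\nabla\psi(\xi_s)$. Consequently $-\nabla\log m_s(\xi_s)=E[\Xi\mid\xi_s]$, where

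$$\Xi=Q_0'\Sigma_s^{-1}\zeta_s+J\sum_{j=1}^JT_j^{-1}Q_j'G_j.$$

The summands of $\Xi$ are martingale differences in the order $G_J,\dots,G_1,\zeta_s$, so they are orthogonal. Each $Q_j$ has operator norm at most one, so $\|Q_{j-1}\|_F\le\|A_j\|_F$. Jensen's inequality and (4.1) give

$$E\|\nabla\log m_s(\xi_s)\|^2\le E\|\Xi\|^2\le\frac{N_1}{\tau_-+s}+J^2\Big[\sum_{j=1}^{J-1}\frac{N_{j+1}}{\tau_j}+\frac p{\tau_J}\Big].$$

Insert this in (4.2) and take the infimum over each pair $(z_j,T_j)$. $\square$

*Proof of Theorem 4.1.* Apply (2.1) with $\Lambda=\Lambda_\tau\succeq(\tau-\tau_+)I$. Here $S=(\tau+s)I$, and Lemma 2.1 gives $\operatorname{tr}H=N(z,\tau+s)/(\tau+s)$. Dropping $B\ge0$, we find that, for $\tau\ge2t$,

$$D(\tau)\ge\frac{\tau-\tau_+}{2\tau(\tau+1)}\,n(\tau)\ge\frac{n(\tau)}{4\tau}.\tag{4.3}$$

Note also that $R_U\ge\frac p2\log(1+1/\tau_+)\ge p/(2t)$.

For (a), use Lemma 4.1 with the single scale $\tau_1=2t/\varepsilon$. Then $p/\tau_1\le\Delta^*$, and (4.3) gives

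$$\Delta^*\le n(\tau_1)K/t\le8KD(\tau_1)/\varepsilon.$$

For (b), take $\tau_j=2^jt$ and let $\bar D=\max_jD(\tau_j)$. By (4.3), $n(\tau_1)\le8t\bar D$ and $n(\tau_{j+1})/\tau_j\le8\bar D$. By the choice of $J$, we have $J^2p/\tau_J\le2J^22^{-J}R_U\le\Delta^*$. Lemma 4.1 then gives $\Delta^*\le8\bar D(K+J^3)$. $\square$

**Example 4.1.** Let $\Sigma_x=I$, $\Sigma_y=v_yI$ and $p\ge2$, and take the set $C_\kappa$ of (3.4). Predict the first coordinate by its invariant rule and the others by $\mathcal N(0,v_y)$. The risk on $C_\kappa$ is at most $R_U/p+(p-1)\kappa/(2v_y)$, so $\liminf_{\kappa\to0}\varepsilon\ge1-1/p$. Theorem 4.1(a) therefore guarantees, throughout $C_\kappa$, a gain of at least

$$\{(1-1/p)^2+o(1)\}\frac{R_U}{8K}.$$

By (3.5), the gain of the uniform prior at the origin tends to zero. Neykov ([18], Appendix F) exhibits a related defect of the uniform prior for point estimation on an ellipsoid.

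## 5. Non-normal location models

Now let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$ be independent, with components in $\mathbb R^p$ and Lebesgue densities

$$f_X(x_1-\mu,\dots,x_n-\mu),\qquad f_Y(y_1-\mu,\dots,y_m-\mu).$$

We assume that $\xi=X_1-\mu$ has a finite second moment and that the flat-prior predictive density $\hat p_U$ has finite risk $R_U$. No symmetry, unimodality or smoothness is assumed. We expand the risk for a slowly varying prior, in the spirit of Brown [4] and Komaki [13]. The main task is to control the remainder at fixed sample sizes, uniformly in $C$ and $\mu$.

Let $\mathcal A_1$ be the $\sigma$-field generated by the differences $X_j-X_1$, and $\mathcal A_2$ that generated by these and the $Y_l-X_1$. For $i=1,2$, let $\xi_i^*$ be a conditionally independent copy of $\xi$ given $\mathcal A_i$. Put

$$U_i=\xi-\xi_i^*,\qquad b_i=\xi-E[\xi\mid\mathcal A_i],\qquad V_i=E[b_ib_i'],\qquad\Gamma=V_1-V_2.$$

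The $b_i$ are the errors of the Pitman estimators based on $X$ and on $(X,Y)$. In the normal model, $\Gamma$ agrees with its earlier definition. With $\mathcal D_i=\sigma(\xi,\mathcal A_i)$, we have

$$E[U_i\mid\mathcal D_i]=b_i,\qquad EU_i=0,\qquad E[U_iU_i']=2V_i.\tag{5.1}$$

**Lemma 5.1.** *The matrix $\Gamma$ is positive definite. For a prior density $\pi$ bounded away from $0$ and $\infty$,*

$$\Delta_\pi(\mu)=F_2-F_1,\qquad F_i=E\log E\Big[\frac{\pi(\mu+U_i)}{\pi(\mu)}\,\Big|\,\mathcal D_i\Big].$$

*Proof.* The vector $b_1-b_2=E[b_1\mid\mathcal A_2]$ is uncorrelated with $b_2$, so its covariance is $\Gamma$. Suppose that $a'\Gamma a=0$. Then $E[a'b_1\mid\mathcal A_2]=0$. Since $b_1-(Y_1-\mu)$ is $\mathcal A_2$-measurable, independence gives

$$E[a'b_1e^{\mathrm iu'b_1}]\;E[e^{-\mathrm iu'(Y_1-\mu)}]=0,\qquad u\in\mathbb R^p.$$

The first factor thus vanishes near $u=0$. Differentiating at zero gives $a'V_1a=0$. As $\xi$ has a conditional density given $\mathcal A_1$, this forces $a=0$.

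Next, $\hat p_\pi/\hat p_U$ is the ratio of the flat-prior posterior means of $\pi(\theta)$ given $(X,Y)$ and given $X$. Under these posteriors, $X_1-\theta$ has the conditional law of $\xi$ given $\mathcal A_2$ and $\mathcal A_1$, respectively. Taking logarithms and expectations gives the formula. $\square$

Choose coordinates with $\Gamma=I$. Let $C\ne\mathbb R^p$ be a non-empty convex set, whose interior may now be empty. For $s>0$, define

$$C^s=\{y:\operatorname{dist}(y,C)\le s\},\qquad\pi_s=\mathbb 1_{C^s}*k_s,$$

where $k_s(y)\propto s(s^2+\|y\|^2)^{-(p+1)/2}$ is the Cauchy probability density with scale $s$.

We mix over scales according to the tails of the errors. For $L>0$, let $q_L=\sum_iE[\|U_i\|^2;\,2\|U_i\|>L]$. If $q_L=0$, let $\omega_L$ be the point mass $\delta_L$. Otherwise define the probability measure

$$\omega_L(A)=\frac12\delta_L(A)+\frac1{2q_L}\sum_{i=1}^2E\big[\|U_i\|^2;\ 2\|U_i\|\in A\cap(L,\infty)\big].$$

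**Theorem 5.1.** *Under the assumptions of this section, there are $c_p>0$, depending only on $p$, and $L_0$, depending only on $f_X$ and $f_Y$, with the following property. For every $L\ge L_0$ and every non-empty convex $C\ne\mathbb R^p$, the prior*

$$\pi=1+\int\pi_s\,\omega_L(ds)$$

*satisfies*

$$\Delta_\pi(\mu)\ge\frac{c_pL}{\{L+\operatorname{dist}(\mu,\partial C)\}^3}>0,\qquad\mu\in C.$$

*If $E\|\xi\|^3<\infty$, the same holds with $\delta_L$ in place of $\omega_L$, for a possibly different $L_0$.*

*Proof.* Below, $c$ denotes positive constants depending only on $p$. Fix $\mu\in C$, and put

$$d=\operatorname{dist}(\mu,\partial C),\qquad\beta=\int\frac s{(s+d)^3}\,\omega_L(ds),\qquad\psi_L(z)=\|z\|^2\min(1,\|z\|/L).$$

Since $1\le\pi\le2$, the function $h(z)=\pi(\mu+z)/\pi(\mu)-1$ takes values in $[-1/2,1]$. Write

$$a=\nabla h(0),\quad A=\nabla^2h(0),\quad r_1(z)=h(z)-a'z,\quad r_2(z)=r_1(z)-\tfrac12z'Az.$$

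The derivatives of $\pi_s$ of each order are bounded uniformly over $s\ge L$, so we may differentiate under the mixing integral. Integrating the bounds of Lemma A.1 and using Jensen's inequality, we obtain

$$-\operatorname{tr}A\ge c_0\beta,\qquad\|a\|^2\le c\beta,\qquad\|a\|\le c/L,\tag{5.2}$$

$$r_1(z)^2+|r_2(z)|\le c\beta\psi_L(z)+3\cdot\mathbb 1\{2\|z\|>L+d\},\tag{5.3}$$

where $c_0>0$ depends only on $p$.

If $s=2\|U_i\|>L+d$, then $\|U_i\|^2s/(s+d)^3\ge1/32$. The definition of $\omega_L$ therefore gives

$$P(2\|U_i\|>L+d)\le64\,q_L\beta.\tag{5.4}$$

Let $\eta=q_L+\sum_i\{E\psi_L(U_i)+E\psi_L(b_i)\}$. This number does not depend on $C$ or $\mu$, and it tends to zero as $L\to\infty$ by dominated convergence. Take $L$ large enough that $\eta\le1$. By (5.3) and (5.4),

$$E[r_1(U_i)^2+|r_2(U_i)|]\le c\beta\eta.\tag{5.5}$$

Write $\bar h_i=E[h(U_i)\mid\mathcal D_i]=a'b_i+\bar r_i$. Then $E\bar r_i^2\le c\beta\eta$. By (5.1), (5.2), (5.5) and the Cauchy-Schwarz inequality,

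$$E\bar h_i=\operatorname{tr}(AV_i)+O(\beta\eta),\qquad E\bar h_i^2=a'V_ia+O(\beta\sqrt\eta),$$

with constants depending only on $p$ and $\operatorname{tr}V_1$.

For the cubic term, note that $\chi(x)=x^2\min(1,|x|)$ satisfies $\chi(x+y)\le8\chi(x)+8y^2$. Also $\chi(a'b_i)\le c\beta\psi_L(b_i)$ by (5.2). As $|\bar h_i|\le1$, it follows that $E|\bar h_i|^3=E\chi(\bar h_i)\le c\beta\eta$.

On $[-1/2,1]$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. Hence

$$F_i=\operatorname{tr}(AV_i)-\tfrac12a'V_ia+O(\beta\sqrt\eta).$$

Since $V_1-V_2=I$, Lemma 5.1 gives

$$\Delta_\pi(\mu)=-\operatorname{tr}A+\tfrac12\|a\|^2+O(\beta\sqrt\eta)\ge\tfrac12c_0\beta$$

for all $L$ beyond a threshold free of $C$ and $\mu$. Finally, $\beta\ge\frac12L(L+d)^{-3}$.

If $E\|\xi\|^3<\infty$ and $\delta_L$ is used, Markov's inequality replaces (5.4) by $P(2\|U_i\|>L+d)\le8L^{-1}E\|U_i\|^3\beta$. The proof then applies with $L^{-1}\sum_iE\|U_i\|^3$ in place of $q_L$. $\square$

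In particular, in these models $\hat p_U$ is not minimax on any convex set of finite inradius.

## 6. Conclusion

The dominance theorem of [8] holds for all convex sets only when the covariance matrices are proportional. Smoothing the uniform prior according to $\Gamma$ extends it to all positive definite covariance matrices. Suitable smoothing also comes within the factor in Theorem 4.1 of the best uniform gain. Mixing the flat prior with Cauchy-smoothed uniform priors gives dominance in the finite-variance location models of Section 5.

The smoothed priors generally put mass outside $C$, and we make no claim of admissibility. The smoothing level in Theorem 4.1 depends on $C$, and we do not know whether the power of the logarithm there is optimal.

## Appendix A

We prove here the bounds on $\pi_s$ used in Theorem 5.1.

**Lemma A.1.** *Let $C\neq\mathbb R^p$ be convex, $\mu\in C$ and $s\ge L$. Put $d=\operatorname{dist}(\mu,\partial C)$ and $\rho=s+d$. With positive constants depending only on $p$:*

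(a) *$\|\nabla^j\pi_s(\mu+z)\|\le cs\rho^{-1-j}$ for $\|z\|\le\rho/2$ and $j=1,2,3$;*

(b) *$-\operatorname{tr}\nabla^2\pi_s(\mu)\ge c's\rho^{-3}$;*

(c) *the first and second order Taylor remainders $r_{1,s}$ and $r_{2,s}$ of $\pi_s$ at $\mu$ satisfy, for all $z$,*

$$r_{1,s}(z)^2+|r_{2,s}(z)|\le cs\rho^{-3}\psi_L(z)+3\cdot\mathbb 1\{2\|z\|>\rho\}.$$

*Proof.* The set $C^s$ contains the ball of radius $\rho$ about $\mu$, and $\|\nabla^jk_s(y)\|\le cs\|y\|^{-p-1-j}$. Differentiate

$$\pi_s(\theta)=1-\int_{\mathbb R^p\setminus C^s}k_s(\theta-y)\,dy$$

at $\theta=\mu+z$. The domain of integration lies in $\{\|\theta-y\|\ge\rho/2\}$, which gives (a).

For (b), let $R(u)\ge\rho$ be the radial function of the convex set $C^s$ about $\mu$. Regard $k_s$ as a function of the radius, with derivative $\dot k_s$. The radial form of the Laplacian gives

$$-\operatorname{tr}\nabla^2\pi_s(\mu)=\int_{\{R<\infty\}}R(u)^{p-1}|\dot k_s(R(u))|\,du\ge c''s\int_{\{R<\infty\}}R(u)^{-3}du,$$

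where we used $R\ge s$. For $p=1$, $du$ is counting measure on $\{-1,1\}$.

A supporting hyperplane at a boundary point nearest to $\mu$ provides a unit vector $e$ with $e'(y-\mu)\le d$ on $C$. Then $e'(y-\mu)\le\rho$ on $C^s$. Hence $R(u)\le2\rho$ on the cap $\{e'u\ge1/2\}$, and (b) follows.

For (c), suppose first that $\|z\|\le\rho/2$. By (a),

$$|r_{1,s}(z)|\le cs\rho^{-3}\|z\|^2,\qquad|r_{2,s}(z)|\le cs\rho^{-4}\|z\|^3.$$

The claim follows since $s\|z\|\le\rho^2$ and $\|z\|/\rho\le\min(1,\|z\|/L)$.

If $\|z\|>\rho/2$, use $0\le\pi_s\le1$ and (a) at $z=0$ to get

$$|r_{1,s}(z)|\le1+cs\rho^{-2}\|z\|,\qquad|r_{2,s}(z)|\le1+cs\rho^{-3}\|z\|^2.$$

The claim follows since $s\le\rho$ and, in this case, $\psi_L(z)\ge\|z\|^2/2$. $\square$
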